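# Euclidean movement to a given topology: parallel approximation and nearly matching conditional lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** In the problems TopolMax and TopolSum, $m$ robots in the plane must move so that prescribed pairs end up within unit distance. The cost is the longest movement or the total movement, respectively. Anari, Fazli, Ghodsi and Safari gave a sequential FPTAS for both problems. We show that, unless PSPACE = EXP, these schemes cannot be made to run in polylogarithmic parallel time or space, even at a polynomial loss in accuracy. Under this assumption, for every $\varepsilon>0$, no deterministic polylogarithmic-space algorithm approximates TopolMax within $m^{1/2-\varepsilon}$ or TopolSum within $m^{1-\varepsilon}$. In particular, no NC algorithm does. Neither exponent can be raised: we give NC algorithms with factors $O(\sqrt m)$ and $O(m)$, respectively. The first rests on a nonexpansive map of the plane that flattens any $m$ discs of radius $\delta$ into curves and moves no point by more than $O(\delta\sqrt m)$.

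**Keywords** Movement minimization · Hardness of approximation · Parallel algorithms · Unit disk graphs

## 1 Introduction

Suppose that a team of robots is scattered over the plane, and that two robots can talk directly when they are at most one unit apart. A designer has chosen the links that the network needs. The robots have to establish all of these links while travelling as little as possible. Anari et al. (2016) formalized this task as follows.

**Definition 1** An instance consists of points $p_1,\dots,p_m\in\mathbb Q^2$ and a set $E$ of edges on $\{1,\dots,m\}$. A placement $q_1,\dots,q_m\in\mathbb R^2$ is *feasible* if $|q_i-q_j|\le1$ for all $\{i,j\}\in E$, where $|\cdot|$ is the Euclidean norm. TopolMax asks for a feasible placement minimizing $\max_i|q_i-p_i|$, and TopolSum for one minimizing $\sum_i|q_i-p_i|$. We write $OPT$ for the optimum of the problem under discussion.

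Their paper contains two very different methods for TopolMax. The first shrinks the whole configuration by a homothety. It is easy to run in parallel, and has factor $2(m-1)$. The second reaches factor $1+\varepsilon$ by the ellipsoid method, in a long sequence of dependent steps. We ask how much of the accuracy of the second method is compatible with the parallelism of the first.

**Definition 2** An *NC algorithm* is a deterministic parallel algorithm with polynomially many processors and polylogarithmic running time. The class polyL consists of the problems solvable in deterministic polylogarithmic work space. A *$\rho$-estimate* of an instance is a number between $OPT$ and $\rho\cdot OPT$.

Every NC algorithm can be simulated in polylogarithmic space. Our lower bounds assume $\mathrm P\not\subseteq\mathrm{polyL}$. By padding, this follows from $\mathrm{PSPACE}\ne\mathrm{EXP}$.

### 1.1 Other works

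The study of movement minimization goes back to Demaine et al. (2009). Berman et al. (2011) obtained a constant factor for the longest movement needed to become connected in a graph. Anari et al. (2016) introduced the two problems above, gave an FPTAS for each, and conjectured that their exact versions are NP-hard. More recently, Hanaka et al. (2026) proved NP-hardness of moving weighted unit disks into a connected position. A fixed-tree version of the problem also appears inside the connectivity solver of Lin and Ding (2026). We know of no earlier inapproximability result for TopolMax or TopolSum, and of no NC algorithm for TopolMax with factor $o(m)$.

Linear programming is P-complete (Dobkin et al. 1979), even to approximate (Serna 1991; Megiddo 1992). This does not transfer directly to our problems. In the usual encoding of a circuit, an infeasible system may be satisfiable up to an exponentially small error. Here, a homothety repairs an error of $\eta$ in the edge lengths by moving each robot at most $m\eta$, so such small errors are almost free. We therefore start from a robust encoding, Lemma 1. It combines the circuit arithmetization of Goldwasser et al. (2015) with the low-degree consistency argument from the refereed games of Feige and Kilian (1997). We claim no novelty for that lemma, and prove it to have the exact form we need.

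Our algorithm for TopolMax uses three known tools:

- the proximal map of Moreau (1965);
- the correspondence between optimal assignments and piecewise linear convex functions (see Aurenhammer et al. 1998);
- the 2-SAT encoding of two-variable inequalities (see Hochbaum et al. 1993).

The use of an optimal assignment was suggested by Serre (2018), who bounds positive stress fields by means of optimal transport.

### 1.2 Our results

Assuming $\mathrm P\not\subseteq\mathrm{polyL}$, we determine the exponent of the best NC approximation factor for both problems.

| Problem | Impossible in polylogarithmic space unless $\mathrm P\subseteq\mathrm{polyL}$ | Achieved in NC |
|---|---|---|
| TopolMax | $m^{1/2-\varepsilon}$ (Theorem 1) | $250\sqrt m$ (Theorem 3) |
| TopolSum | $m^{1-\varepsilon}$ (Theorem 2) | $46m$ (Theorem 4) |

Section 2 proves the lower bounds, which hold even for estimating $OPT$. Section 3 gives the algorithms. They need no complexity assumption, and they output exactly feasible placements.

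## 2 Hardness results

We reduce from the circuit value problem for layered circuits of two-input NAND gates, which is P-complete under logarithmic-space reductions (see Greenlaw et al. 1995). A *circuit* below is such a circuit together with its input bits, and $n$ is its size.

The objects we construct have size $2^{O(\log^2n)}$. They are never stored. Each bit is recomputed in space $\log^{O(1)}n$ when it is needed.

### 2.1 From circuits to ties

**Lemma 1** *From a circuit one can compute, in polylogarithmic space, an integer $N=2^{O(\log^2n)}$ and a system of at most $N$ equations in at most $N$ real variables. Each equation sets a sum of distinct variables equal to a variable, to $0$, or to $1$.*

1. *If the circuit outputs $1$, the system has a $0/1$ solution.*
2. *If it outputs $0$, every nonnegative vector violates some equation by at least $1/N$.*

*Proof* Pad the circuit so that it has layers $0,\dots,T$, each indexed by $\{0,1\}^\ell$, with $T,\ell\ge1$ and $\ell=O(\log n)$. Layer $0$ holds the input. Put $S=T(2\ell+1)$, and let $\mathbb F$ be a prime field with $10\ell S\le|\mathbb F|\le20\ell S$.

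Let $V_t$ be the multilinear extension over $\mathbb F$ of the values in layer $t$. Let $W_t(z,x,y)$ be the multilinear extension of the predicate "gate $z$ of layer $t$ has first input $x$ and second input $y$". Then
$$V_t(z)=\sum_{x,y\in\{0,1\}^\ell}W_t(z,x,y)\bigl(1-V_{t-1}(x)V_{t-1}(y)\bigr),$$
since both sides are multilinear in $z$ and agree on $\{0,1\}^\ell$.

Make a list of polynomials, starting with $V_0$. For $t=1,\dots,T$, append the summand above. Then append the $2\ell$ polynomials obtained from it by summing out the coordinates of $x$ and $y$ one at a time, the last of which is $V_t$. This gives $f_0,\dots,f_S$, which we regard as polynomials on $\mathbb F^{3\ell}$ of total degree at most $5\ell$.

The output of the circuit is $f_S(\xi^*)$ for a known point $\xi^*$. For $s\ge1$ and $\xi\in\mathbb F^{3\ell}$ we have
$$f_s(\xi)=\varphi_{s,\xi}\bigl(f_{s-1}(\xi'),f_{s-1}(\xi'')\bigr),$$
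where $\varphi_{s,\xi}(\alpha,\beta)$ is either $\alpha+\beta$ or $W_t(\xi)(1-\alpha\beta)$. The points $\xi',\xi''$, the function $\varphi_{s,\xi}$ and the values of $f_0$ are computable in polylogarithmic space without evaluating the circuit. Write $L_{s,\xi}(r)=(1-r)\xi'+r\xi''$.

Introduce variables $Y_{s,\xi,c}$ for $s\ge0$ and $c\in\mathbb F$. Introduce variables $X_{s,\xi,P}$ for $s\ge1$ and univariate polynomials $P$ over $\mathbb F$ of degree at most $5\ell$. For all $s\ge1$, all $\xi$, and all $r,c\in\mathbb F$, impose
$$\sum_PX_{s,\xi,P}=1,\qquad \sum_{P:\,P(r)=c}X_{s,\xi,P}=Y_{s-1,L_{s,\xi}(r),c},\qquad \sum_{P:\,\varphi_{s,\xi}(P(0),P(1))=c}X_{s,\xi,P}=Y_{s,\xi,c}.\tag{1}$$
Also impose $Y_{0,\xi,f_0(\xi)}=1$ for all $\xi$, and $Y_{S,\xi^*,0}=0$. There are $2^{O(\log^2n)}$ variables and equations.

If the output is $1$, let $Y_{s,\xi,c}$ indicate that $c=f_s(\xi)$, and let $X_{s,\xi,P}$ indicate that $P=f_{s-1}\circ L_{s,\xi}$. All equations then hold.

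Now suppose that a nonnegative vector satisfies all equations within $\eta$. Define
$$e_s=\max\Bigl(0,\ \max_\xi\bigl(1-Y_{s,\xi,f_s(\xi)}\bigr)\Bigr),$$
so that $e_0\le\eta$. Fix $s\ge1$ and $\xi$, and put $P^*=f_{s-1}\circ L_{s,\xi}$ and $x=X_{s,\xi,P^*}$. Any other $P$ agrees with $P^*$ on at most a fraction $\kappa=1/(2S)$ of $\mathbb F$. Average the second equation of (1) over $r$, with $c=P^*(r)$, and use the first equation. This gives
$$x+\kappa(1+\eta-x)\ge1-e_{s-1}-\eta .$$
Hence $(1-\kappa)(1-x)\le e_{s-1}+2\eta$. The third equation gives $Y_{s,\xi,f_s(\xi)}\ge x-\eta$, and therefore
$$e_s\le\frac{e_{s-1}+3\eta}{1-\kappa}.$$
Since $(1-\kappa)^S\ge1/2$, we obtain $e_S\le2(3S+1)\eta\le8S\eta$.

If the output is $0$, then $1-8S\eta\le Y_{S,\xi^*,0}\le\eta$, so $\eta\ge1/(9S)$. Take $N$ to be the largest of $9S$, the number of variables and the number of equations. □

We next rewrite the system in terms of vectors in the plane. Let
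$$U=\{\pm(1,0),\ \pm(0,1),\ \pm(3/5,4/5)\}.$$

**Definition 3** A *tie system* has a finite set of *joints* and a finite set of *ties* $(a,b,u,c)$, where $a,b$ are joints, $u\in U$ and $c\in\{-1,0,1\}$. An assignment gives each joint $a$ a vector $v_a\in\mathbb R^2$. The tie $(a,b,u,c)$ demands that $u\cdot(v_b-v_a)\le c$.

**Lemma 2** *From a circuit one can compute, in polylogarithmic space, an integer $B=2^{O(\log^2n)}$ and a tie system with at most $B$ joints and at most $B$ ties, with the following properties.*

1. *If the circuit outputs $1$, some assignment with all $v_a\in[0,1]^2$ satisfies every tie.*
2. *If it outputs $0$, every assignment violates some tie by at least $1/B$.*

*Proof* Two opposite ties express an equation. Create a joint $o$. Ties are invariant under translation, so we may assume $v_o=0$. Write $v_a=(x_a,y_a)$. A *register* is a joint $a$ on which we impose $y_a=0$. Each variable of Lemma 1 gets a register, with the further tie $x_a\ge0$.

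To add registers $a$ and $b$, we use the classical construction with parallel lines. Create joints $a',b'$ and a register $s$, and impose
$$x_{a'}=0,\qquad y_{b'}=y_{a'},\qquad x_{b'}=x_b,$$
$$3x_{a'}+4y_{a'}=3x_a+4y_a,\qquad 3x_{b'}+4y_{b'}=3x_s+4y_s .$$
The exact solution is $v_{a'}=(0,3x_a/4)$, $v_{b'}=(x_b,3x_a/4)$ and $x_s=x_a+x_b$. If all ties hold within $\eta$, then
$$3|x_s-x_a-x_b|\le(2\cdot5+3\cdot4+2\cdot3)\eta\le30\eta .$$
The three terms come from the two slanted equations, the three equations on $y$-coordinates (including $y_a=y_s=0$), and the two on $x$-coordinates.

For each equation of Lemma 1, compute its left side by at most $N$ additions starting from $o$, and equate the result with its right side. This takes $O(N^2)$ joints and ties in all. In a $0/1$ solution every partial sum is $0$ or $1$, which proves the first claim.

Suppose that all ties hold within $\eta$. Read off the variables, and replace negative values by $0$. Every equation of Lemma 1 then holds within $10N\eta+\eta+(N+1)\eta\le13N\eta$. If the output is $0$, this forces $\eta\ge1/(13N^2)$. Let $B$ be a sufficiently large constant multiple of $N^2$. □

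Enlarging $B$ preserves the lemma, so we may assume that $B$ exceeds any given constant. For the rest of this section put
$$\sigma=30B,\qquad\Lambda=8\sigma^2 .$$

**Definition 4** A *rope of length $k$* between two robots is a path of $k$ edges of $E$ through $k-1$ new robots. The new robots start equally spaced on the segment between the initial positions of the two ends.

**Lemma 3** *Suppose that a rope of length $k$ runs from a robot at $p$ to a robot at $p+Au$, where $|u|=1$ and $A\ge\Lambda$. Let these two robots be displaced by $w$ and $w'$, respectively.*

1. *In a feasible placement, $u\cdot(w'-w)\le k-A$.*
2. *If $|w|,|w'|\le2\sigma$ and $u\cdot(w'-w)\le k-A-1$, then all edges of the rope can be satisfied by moving each inner robot at most $2\sigma$.*

*Proof* In a feasible placement the ends are at most $k$ apart. Projecting on $u$ gives the first claim.

For the second, put $d=w'-w$, so that $|d|\le4\sigma$. The inequality $\sqrt{A^2+t}\le A+t/(2A)$ gives
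$$|Au+d|\le A+u\cdot d+\frac{|d|^2}{2A}\le A+u\cdot d+1\le k .$$
Space the inner robots equally between the new ends. Their displacements are convex combinations of $w$ and $w'$. □

### 2.2 Hardness of TopolMax

We repeat the tie system over a $K\times K$ lattice. A solution of the system can be used at all lattice points at once, at a cost independent of $K$. Conversely, the average of a feasible placement over the lattice nearly solves the system, because only the boundary of the lattice spoils the averaging.

**Theorem 1** *Let $\varepsilon>0$. Unless $\mathrm P\subseteq\mathrm{polyL}$, no deterministic polylogarithmic-space algorithm computes an $m^{1/2-\varepsilon}$-estimate or an $m^{1/2-\varepsilon}$-approximate placement for* TopolMax.

*Proof* We may assume $\varepsilon<1/2$. Take the tie system of Lemma 2, and put $K=B^{\lceil2/\varepsilon\rceil}$ and $Z=\{1,\dots,K\}^2$. The instance is built in two steps.

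- For each joint $a$ and each $z\in\{-4,\dots,K+5\}^2$, place a robot $(a,z)$ at $\Lambda z$.
- For each tie $(a,b,u,c)$ and each $z\in Z$, join $(a,z)$ to $(b,z+5u)$ by a rope of length $5\Lambda+\sigma c+1$.

Note that $5u$ is an integer vector. The number of robots is $m=O(K^2B^3)$.

Suppose that the circuit outputs $1$, and let $(v_a)$ be the solution from Lemma 2. Displace each robot $(a,z)$ by $\sigma v_a$. The second part of Lemma 3 applies to every rope, so
$$OPT\le2\sigma=60B .$$

Suppose that the circuit outputs $0$. Consider a feasible placement with longest movement $D$, and let $w_{a,z}$ be the displacement of $(a,z)$. For every tie and every $z\in Z$, Lemma 3 gives
$$u\cdot(w_{b,z+5u}-w_{a,z})\le\sigma c+1 .\tag{2}$$
Let $\bar w_a=K^{-2}\sum_{z\in Z}w_{a,z}$. The symmetric difference of $Z$ and $Z+5u$ has at most $14K$ points. Averaging (2) over $Z$ therefore gives
$$u\cdot(\bar w_b-\bar w_a)\le\sigma c+1+14D/K .$$
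So the assignment $\bar w_a/\sigma$ violates no tie by more than $(1+14D/K)/\sigma$. Lemma 2 forces $1+14D/K\ge\sigma/B=30$, and hence
$$OPT\ge2K .$$

The two cases differ by a factor of at least $K/(30B)$. Since $K^{2\varepsilon}\ge B^4$, we have
$$m^{1/2-\varepsilon}=O\bigl(K^{1-2\varepsilon}B^{3/2}\bigr)=O\bigl(K/B^{5/2}\bigr).$$
For large $B$, even a $2m^{1/2-\varepsilon}$-estimate tells the cases apart. An $m^{1/2-\varepsilon}$-approximate placement yields such an estimate, by evaluating its cost within a factor of $2$.

The instance has size $2^{O(\log^2n)}$. An algorithm whose space is polylogarithmic in this size would thus evaluate the circuit in space $\log^{O(1)}n$. □

### 2.3 Hardness of TopolSum

The lattice does not help for TopolSum, because every copy adds to the cost. Instead we use a single copy, together with robots that are expensive to move. Each tie becomes a belt that runs around four pulleys.

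**Theorem 2** *Let $\varepsilon>0$. Unless $\mathrm P\subseteq\mathrm{polyL}$, no deterministic polylogarithmic-space algorithm computes an $m^{1-\varepsilon}$-estimate or an $m^{1-\varepsilon}$-approximate placement for* TopolSum.

*Proof* Assume $\varepsilon<1$ and put $K=B^{\lceil6/\varepsilon\rceil}$. Place one robot at the origin for each joint. For a tie $(a,b,u,c)$, let $u^\perp$ be $u$ rotated by a right angle, and put
$$(d_0,\dots,d_4)=(u,\ u^\perp,\ -u,\ -u^\perp,\ u),\qquad h_k=d_{k-1}-d_k\quad(1\le k\le4).$$
Add the following robots for this tie.

- Place four *pulleys*, numbered $1$ to $4$, at $\Lambda u$, $\Lambda(u+u^\perp)$, $\Lambda(-u+u^\perp)$ and $-\Lambda u$.
- Join $a$, the four pulleys and $b$, in this order, by ropes of lengths $\Lambda+1$, $\Lambda+1$, $2\Lambda+1$, $\Lambda+1$ and $\Lambda+\sigma c+1$. Their directions are $d_0,\dots,d_4$.
- For each pulley $k$, place an *anchor* at offset $\Lambda h_k$ from it. Join the two by a rope of length $\lceil\sqrt2\Lambda\rceil+1$.
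- At the position of each anchor, place $K$ *leaves*, each joined to that anchor by one edge.

There are $O(B^3)$ robots other than leaves, and $m=O(KB)$.

Suppose that the circuit outputs $1$. Displace each joint $a$ by $\sigma v_a$, and keep the anchors and leaves still. For the tie $(a,b,u,c)$, put $t=\sigma\,u\cdot v_a$ and displace pulley $k$ by $t(d_{k-1}+d_k)$. This vector has length at most $2\sigma$. Its components along $d_{k-1}$ and $d_k$ both equal $t$, and it is perpendicular to $h_k$.

Thus, on the first four ropes of the belt and on the anchor ropes, both ends move equally in the direction of the rope. On the last rope the difference is $\sigma u\cdot(v_b-v_a)\le\sigma c$. The second part of Lemma 3 applies to all ropes, and so $OPT=O(B^4)$.

Suppose that the circuit outputs $0$, and that in some feasible placement every anchor moves less than $2$. Fix a tie, and write $w_a,w_b,w_1,\dots,w_4$ for the displacements of its joints and pulleys. The first part of Lemma 3, applied to an anchor rope, gives $h_k\cdot w_k/\sqrt2>-4$. Hence $h_k\cdot w_k>-6$. Applying it to the five ropes of the belt and adding gives
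$$u\cdot(w_b-w_a)+\sum_{k=1}^4h_k\cdot w_k\le\sigma c+5 .$$
Therefore $u\cdot(w_b-w_a)<\sigma c+29$. The assignment $w_a/\sigma$ then violates every tie by less than $1/B$, contrary to Lemma 2. So some anchor moves at least $2$. Each of its leaves moves at least $1$, which shows that $OPT\ge K$.

The two cases differ by a factor $\Omega(K/B^4)$, while $m^{1-\varepsilon}=O(K^{1-\varepsilon}B)=O(K/B^5)$. We conclude as in Theorem 1. □

*Remark 1* Coincident starting points are not essential. Feasibility does not depend on the $p_i$, so perturbing each of them by at most $1/m$ changes either optimum by at most $1$.

## 3 Parallel algorithms

Rational arithmetic, sorting, connected components and shortest paths in graphs without negative cycles are all in NC. We also use the following results.

**Lemma 4** *Each of the following can be found in NC:*

1. *a maximum-weight perfect matching in a bipartite graph with polynomially bounded integer weights (Chatterjee et al. 2026, Theorem 1.1);*
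2. *a satisfying assignment of a 2-CNF formula, if one exists (Cook and Luby 1988);*
3. *a maximal matching in a graph (Luby 1986).*

The first result is recent. With the earlier algorithm of Fenner et al. (2016) in its place, our algorithm for TopolMax uses quasi-polynomially many processors. It still runs in polylogarithmic space, and so still matches the exponent in Theorem 1.

### 3.1 $O(\sqrt m)$ approximation for TopolMax

The plan is to confine each robot to a curve, and then to choose the positions on the curves by 2-SAT. A nonexpansive map sends feasible placements to feasible placements. We therefore look for one that flattens a small disc around every robot.

**Lemma 5** *Let $z_1,\dots,z_m\in\mathbb R^2$ and $\delta>0$. There is a map $M:\mathbb R^2\to\mathbb R^2$ such that, with $G(x)=x-M(x)$:*

*(i) $(M(x)-M(x'))\cdot(G(x)-G(x'))\ge0$ for all $x,x'$. In particular, $M$ is $1$-Lipschitz.*

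*(ii) All values of $G$ lie in a square that contains the origin and has diameter at most $120\delta\sqrt m$.*

*(iii) If $|x-z_i|\le3\delta$ for some $i$, then there is a unit vector $\nu$ such that $M$ is constant on the segment from $x-13\delta\nu$ to $x+13\delta\nu$. We call this segment a chord at $x$.*

*Suppose that the coordinates of the $z_i$ have a common denominator, and that this denominator and all numerators are polynomially bounded in $m$. Then, for rational $\delta$ and $x$, one can compute in NC the point $M(x)$ and, in case (iii), a nonzero rational vector parallel to $\nu$.*

*Proof* Let $A$ consist of $2m$ points of the grid $60\delta\cdot\{0,\dots,\lceil\sqrt{2m}\rceil-1\}^2$. Match two copies of each index $i$ to the points of $A$, maximizing the total weight, where the pair $(i,a)$ has weight $z_i\cdot a$. There are numbers $\lambda_a$ such that
$$z_i\cdot a'-\lambda_{a'}\ge z_i\cdot a-\lambda_a\qquad\text{whenever $a'$ is matched to $i$ and $a\in A$.}\tag{3}$$
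Indeed, (3) is a system of difference constraints, and a negative cycle in it would improve the matching.

Define
$$\psi(y)=\max_{a\in A}\Bigl(a\cdot y-\lambda_a+\tfrac12|a|^2\Bigr),\qquad M(x)=\arg\min_y\Bigl(\tfrac12|x-y|^2+\psi(y)\Bigr).$$
Let $A(y)$ be the set of points attaining the maximum at $y$. The subdifferential of the convex function $\psi$ at $y$ is $\operatorname{conv}A(y)$, so
$$M(x)=y\iff x\in y+\operatorname{conv}A(y).$$
Thus $G(x)$ is a subgradient of $\psi$ at $M(x)$, and (i) is the monotonicity of subgradients. Also $G(x)\in\operatorname{conv}A$, which gives (ii).

For (iii), we first show that the corners of all fibres of $M$ are far from every $z_i$. Let $v=y+a$ with $a\in A(y)$. Two points are matched to $i$, so one of them, say $a'$, differs from $a$. Since $a\in A(y)$,
$$a\cdot y-\lambda_a+\tfrac12|a|^2\ge a'\cdot y-\lambda_{a'}+\tfrac12|a'|^2 .$$
Adding (3) and substituting $y=v-a$ gives
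$$(a-a')\cdot(v-z_i)\ge\tfrac12|a-a'|^2 .$$
Hence $|v-z_i|\ge|a-a'|/2\ge30\delta$.

Now let $|x-z_i|\le3\delta$ and $y=M(x)$. By Carathéodory's theorem, $x$ is a convex combination of at most three points of $y+A(y)$. One of them, say $v$, has coefficient at least $1/3$. Both points $x\pm(v-x)/2$ are then convex combinations of the same points, so they lie in the convex fibre $M^{-1}(y)$. Since $|v-x|\ge27\delta$, this proves (iii).

It remains to compute these objects. After scaling, the weights are polynomially bounded integers. Lemma 4 finds the matching, and shortest paths give the $\lambda_a$. To evaluate $M(x)$, try in parallel all nonempty affinely independent sets $A'\subseteq A$, each of which has at most three points. For each $A'$ there is a unique $y$ such that $x-y$ lies in the affine hull of $A'$ and the affine functions indexed by $A'$ agree at $y$. Keep the first $A'$ for which $A'\subseteq A(y)$ and $x-y\in\operatorname{conv}A'$. Such a set exists by Carathéodory's theorem, and it supplies both $M(x)=y$ and the point $v$. □

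We now prepare the instance. Components of $E$ can be treated separately, so let $E$ be connected. Put
$$g=\max_{\{i,j\}\in E}|p_i-p_j|-1 .$$
If $E$ is empty or $g\le0$, nobody needs to move. Otherwise
$$g/2\le OPT\le(m-1)g,$$
where the upper bound comes from the homothety with centre $p_1$ and ratio $1/(1+g)$, as in Anari et al. (2016).

If $g>2m$, then $OPT>m$. Sending all robots to $p_1$ then costs at most $m-1+2\,OPT\le3\,OPT$. So assume $g\le2m$, and translate $p_1$ to the origin. All $|p_i|$ are now at most $2m^2$. Let $z_i$ be a point of $(240m^2)^{-1}\mathbb Z^2$ nearest to $p_i$.

Fix $\delta\ge OPT$, apply Lemma 5 to the $z_i$, and define
$$F_i(v)=M(z_i+v)+p_i-z_i=p_i+v-G(z_i+v)\qquad(v\in\mathbb R^2).$$
For any $i,j,v,v'$, put $e=F_j(v')-F_i(v)$ and $\Delta=(p_j+v')-(p_i+v)$. Then
$$e\cdot(\Delta-e)\ge-\delta/m .\tag{4}$$
To see this, note that $\Delta-e=G(z_j+v')-G(z_i+v)$ has length at most $120\delta\sqrt m$. The vector $e$ differs from $M(z_j+v')-M(z_i+v)$ by at most $1/(120m^2)$. Now (4) follows from Lemma 5(i).

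**Definition 5** Let $\nu_i$ be the direction of a chord at $z_i$. Choose $u_i\in\{(1,0),(0,1)\}$ at an angle of at least $45^\circ$ to the line of that chord. The *rail* of robot $i$ is the curve
$$\gamma_i(s)=F_i(su_i),\qquad |s|\le3\delta .$$

**Lemma 6** *If $|v|\le\delta$, then $F_i(v)$ lies on the rail of robot $i$.*

*Proof* Write $v=\alpha u_i+\beta\nu_i$. The angle condition gives $|\alpha|,|\beta|\le\sqrt2\delta$. So, for a suitable choice of signs, $z_i+v$ lies in the triangle with vertices $z_i$, $z_i\pm3\delta u_i$ and $z_i\pm3\delta\nu_i$.

A line that meets this triangle meets one of its two sides at $z_i$. The triangle has diameter at most $6\delta$, so a chord at $z_i+v$ itself meets one of these sides. If it meets the side parallel to $u_i$, at $z_i+su_i$, then $F_i(v)=\gamma_i(s)$. Otherwise it meets the chord at $z_i$, and $F_i(v)=\gamma_i(0)$. □

Let
$$\Sigma=\{k\delta/m:\ k\in\mathbb Z,\ |k|\le3m\},\qquad r=1+2\delta/m .$$
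Order the two ends of each edge arbitrarily. A pair $(s,t)\in\Sigma^2$ is *bad* for the edge $(i,j)$ if $|\gamma_j(t)-\gamma_i(s)|>r$.

**Lemma 7** *There are $s_1,\dots,s_m\in\Sigma$ such that $(s_i,s_j)$ is bad for no edge $(i,j)$.*

*Proof* Let $v_i$ be the displacement of robot $i$ in an optimal placement. For an edge $(i,j)$, apply (4) with $v=v_i$ and $v'=v_j$. Here $|\Delta|\le1$, so $|e|^2\le|e|+\delta/m$, and therefore $|e|\le1+\delta/m$.

By Lemma 6, each $F_i(v_i)$ lies on its rail. The rails are $1$-Lipschitz, so rounding the parameters to $\Sigma$ moves each of these points by at most $\delta/(2m)$. □

The rails need not be straight, so the constraint on a pair $(s,t)$ need not be convex. The next lemma shows that it can still be expressed in 2-SAT. A *quadrant* is a set $(I\times J)\cap\Sigma^2$, where $I$ and $J$ are closed half-lines with endpoints in $\Sigma$.

**Lemma 8** *Every bad pair of an edge lies in a quadrant that consists only of bad pairs of that edge.*

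*Proof* Let $(s,t)$ be bad for $(i,j)$. Put
$$e=\gamma_j(t)-\gamma_i(s),\qquad \Delta=(p_j+tu_j)-(p_i+su_i).$$
Then $|e|>1$. Since $|p_j-p_i|\le1+2\delta$, we also have $|\Delta|\le1+8\delta$.

Let $\nu$ be the direction of a chord at $z_i+su_i$. Let $\tau$ be a unit vector perpendicular to $\nu$ with $\tau\cdot u_i\ge0$. We show that both the edge and the rail stay within $45^\circ$ of the line of $\tau$.

Replacing $su_i$ by $su_i\pm13\delta\nu$ does not change $e$. Applying (4) with both signs gives
$$13\delta\,|e\cdot\nu|\le e\cdot(\Delta-e)+\delta/m\le|e|\,(|\Delta|-|e|)+\delta\le9\delta|e| .$$
As $9/13<1/\sqrt2$, it follows that
$$|e\cdot\nu|<|e\cdot\tau| .\tag{5}$$

Next let $s'\in\Sigma$ and $d=\gamma_i(s')-\gamma_i(s)$. Apply Lemma 5(i) to $z_i+s'u_i$ and each of the points $z_i+su_i\pm13\delta\nu$. This gives
$$(s'-s)\,d\cdot u_i\ge13\delta\,|d\cdot\nu|+|d|^2 .$$
Expand $u_i$ in the basis $\tau,\nu$ and use $|s'-s|\le6\delta$. We get
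$$(s'-s)(\tau\cdot u_i)(d\cdot\tau)\ge7\delta\,|d\cdot\nu|+|d|^2 .$$
If $d\ne0$, it follows that $d\cdot\tau$ has the sign of $s'-s$, and that $|d\cdot\nu|\le|d\cdot\tau|$. Together with (5), this shows that $e\cdot d$ is zero or has the sign of $(s'-s)(e\cdot\tau)$.

So one of the two closed half-lines with endpoint $s$, call it $I$, satisfies
$$e\cdot(\gamma_i(s')-\gamma_i(s))\le0\qquad\text{for all }s'\in I\cap\Sigma .$$
Exchanging the roles of $i$ and $j$ gives a closed half-line $J$ with endpoint $t$ such that
$$e\cdot(\gamma_j(t')-\gamma_j(t))\ge0\qquad\text{for all }t'\in J\cap\Sigma .$$
On the resulting quadrant we have $e\cdot(\gamma_j(t')-\gamma_i(s'))\ge|e|^2$, and hence $|\gamma_j(t')-\gamma_i(s')|\ge|e|>r$. □

---

**Algorithm 1** $O(\sqrt m)$-approximation for TopolMax, for connected $E$ and $0<g\le2m$

For every power of two $\delta\in[g/2,\,2mg]$, in parallel:

1. Compute the points $\gamma_i(s)$ for all $i$ and all $s\in\Sigma$.
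2. Create a Boolean variable "$s_i\ge t$" for each $i$ and each $t\in\Sigma$. Require "$s_i\ge-3\delta$". For $t<t'$, require that "$s_i\ge t'$" implies "$s_i\ge t$".
3. For each edge $(i,j)$ and each quadrant $(I\times J)\cap\Sigma^2$ that consists only of bad pairs, add the clause "$s_i\notin I$ or $s_j\notin J$".
4. Solve this 2-CNF formula, and abandon this $\delta$ if it is unsatisfiable. Otherwise put $x_i=\gamma_i(s_i)$.
5. Form the placement $q_i=x_1+(x_i-x_1)/r$.

Return the cheapest feasible placement among those formed.

---

**Theorem 3** TopolMax *has a $250\sqrt m$-factor approximation algorithm in NC.*

*Proof* The cases outside Algorithm 1 were handled above. Membership of $s_i$ in a half-line is a literal or a constant, so Steps 2 and 3 produce a 2-CNF formula of polynomial size. By Lemmas 4 and 5, the algorithm runs in NC.

One of the values tried satisfies $OPT\le\delta\le2\,OPT$. For this value, the formula is satisfiable by Lemma 7. By Lemma 8, every satisfying assignment avoids all bad pairs. Thus $|x_i-x_j|\le r$ on every edge, and the placement of Step 5 is feasible.

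Lemma 5(ii) gives $|x_i-p_i|\le3\delta+120\delta\sqrt m$. Since $E$ is connected, $|x_i-x_1|\le(m-1)r$, and so $|q_i-x_i|\le(m-1)(r-1)\le2\delta$. Altogether,
$$|q_i-p_i|\le125\,\delta\sqrt m\le250\sqrt m\cdot OPT .\qquad\square$$

### 3.2 $O(m)$ approximation for TopolSum

The edge contractions that Anari et al. (2016) use for connectivity translate the two sides of a tree edge towards each other. To handle a topology with cycles, we contract strips of the plane instead. For each edge let $g_{ij}=\max(0,|p_i-p_j|-1)$.

---

**Algorithm 2** $O(m)$-approximation for TopolSum

1. For each integer $k$ such that some edge has $2^{k-1}<g_{ij}\le2^k$, find a maximal matching $H_k$ among the edges with $g_{ij}>2^{k-1}$.
2. Let $d_i$ be the largest $2^k$ such that $H_k$ covers $i$, or $0$ if there is none.
3. For $c=1,2$, let $X_c=\bigcup_i[p_{i,c}-d_i,\ p_{i,c}+d_i]$, where $p_{i,c}$ is coordinate $c$ of $p_i$. Put $\phi_c(x)=x-\operatorname{length}\bigl(X_c\cap(-\infty,x]\bigr)$.
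4. Return $q_i=\Phi(p_i)$, where $\Phi(x,y)=(\phi_1(x),\phi_2(y))$.

---

**Theorem 4** TopolSum *has a $46m$-factor approximation algorithm in NC.*

*Proof* Algorithm 2 runs in NC by Lemma 4. Maximality of the matchings gives $d_i+d_j\ge g_{ij}$ on every edge. So the disc of radius $d_i$ about $p_i$ and the disc of radius $d_j$ about $p_j$ contain two points, one in each, at distance at most $1$. The map $\Phi$ is $1$-Lipschitz and is constant on each of these discs. The output is therefore feasible.

Let $d_i^*$ be the distance that robot $i$ travels in an optimal placement. Then $d_i^*+d_j^*\ge g_{ij}$ on every edge, so each edge of $H_k$ has an end with $d_i^*>2^{k-2}$. Hence
$$\sum_id_i\le\sum_k2^{k+1}|H_k|\le\sum_i\ \sum_{k:\,2^k<4d_i^*}2^{k+1}\le16\sum_id_i^*=16\,OPT .$$
The map $\Phi$ moves each point by at most $2\sqrt2\sum_id_i$. The total movement is thus at most $32\sqrt2\,m\cdot OPT\le46m\cdot OPT$. □

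## 4 Concluding remarks

TopolMax and TopolSum both have an FPTAS, but they behave differently in parallel. Unless $\mathrm P\subseteq\mathrm{polyL}$, the best exponent of $m$ in an NC approximation factor is $1/2$ for TopolMax and $1$ for TopolSum. Under this assumption, the factor of the homothety method can be lowered to its square root without losing parallelism, and no further power of $m$ can be saved.

Three questions remain. First, our reductions have quasi-polynomial size, so they do not give the lower bounds under the weaker assumption $\mathrm P\ne\mathrm{NC}$. Lemma 1 is the only step responsible for this. Second, we have not excluded savings of a factor $m^{o(1)}$ in Theorems 3 and 4. Third, the lower bounds hold in every dimension $d\ge2$, because projecting a placement onto the plane of the instance preserves feasibility and does not increase the cost. The proof of Theorem 3 is planar, and we do not know whether an NC algorithm can find an $O(\sqrt m)$-approximate placement in three dimensions.
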